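# The Oracle Complexity of Smoothed Online Convex Optimization with Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smoothed online convex optimization when the agent sees $W$ stage costs ahead but can evaluate only $K$ proximal operators per time step. Existing receding horizon first-order methods take $K\approx W$. We determine how large $K$ has to be. Let the stage costs be $\mu$-strongly convex, let the switching cost be $\frac\gamma2\|x_t-x_{t-1}\|^2$, and let $\kappa=\gamma/\mu\ge1$. Up to absolute constants, a competitive ratio $1+\varepsilon$ is attainable if and only if
$$W\ge\kappa^{1/2}\log(1/\varepsilon)\qquad\text{and}\qquad K\ge\kappa^{1/4}\log(1/\varepsilon).$$
Our algorithm is deterministic, and the lower bound holds for all randomized algorithms. We also find the optimal complexity for general smooth switching costs, and show that updating all stages simultaneously cannot achieve the fourth root. For merely convex costs on a set of diameter $D$, the minimax regret over $N$ steps is $\Theta(\gamma D^2N(W^{-2}+K^{-4}))$. In that case, on the order of $\sqrt W$ evaluations per step are necessary and sufficient to exploit the whole window.

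## 1 Introduction

In trajectory tracking, power dispatch and data center management, an agent picks an action $x_t$ at every step. It pays a stage cost $f_t(x_t)$ and a further cost for moving away from $x_{t-1}$. This is smoothed online convex optimization (SOCO). Often the next $W$ stage costs can be forecast. Model predictive control uses the forecast by solving a $W$-stage problem at every step, which can be too slow in real time.

Li, Qu and Li [1] showed that much less computation will do. Their receding horizon gradient method (RHGD) and its accelerated version (RHAG) have dynamic regret that decays exponentially in $W$. Senapati, Shenai and Rajawat [2] extended the approach to non-smooth costs with Receding Horizon Alternating Proximal Descent (RHAPD), which updates each stage from the freshest value of its predecessor. This alternating order often beat accelerated simultaneous updates in their experiments, although their bounds showed no such advantage.

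All these methods make about $W$ oracle calls per step, while the known lower bounds concern only the window. This leaves open the question behind the whole line of work: *how much computation does it take to obtain the full value of a forecast?* We answer it by treating the window $W$ and the number $K$ of calls per step as separate resources.

| Algorithm | Stage costs | Window $W$ | Calls per step $K$ |
|---|---|---|---|
| RHAPD, bound of [2] | proximable | $\kappa$ | $\kappa$ |
| Accelerated proximal gradient, run online as in [2] | proximable | $\kappa^{1/2}$ | $\kappa^{1/2}$ |
| **RHAS (Theorem 1)** | proximable | $\kappa^{1/2}$ | $\kappa^{1/4}$ |
| **Lower bound (Theorem 3)** | proximable | $\kappa^{1/2}$ | $\kappa^{1/4}$ |
| RHAG [1], RHTM [3] | $l$-smooth | $Q^{1/2}$ | $Q^{1/2}$ |
| **RHAS-S (Theorem 2), optimal if $l\ge4\gamma$** | $l$-smooth | $\kappa^{1/2}$ | $Q^{1/2}\kappa^{-1/4}$ |

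*Table 1. Order of the resources needed per constant-factor reduction in regret, for the quadratic switching cost. Here $\kappa=\gamma/\mu$ and $Q=(l+\gamma)/\mu$.*

### 1.1 Contributions

We propose Receding Horizon Accelerated Sweeps (RHAS) and prove that it is optimal in $W$ and $K$ at the same time, up to absolute constants. If the curvature of the switching cost lies between $\sigma$ and $\gamma$, the optimal number of calls per step for ratio $1+\varepsilon$ is
$$\Theta\big(\sqrt\chi\,\log(1/\varepsilon)\big),\qquad \chi=\frac{\gamma}{\sqrt{\mu\max\{\mu,\sigma\}}}.$$
The factor $\sqrt\chi$ ranges from $\kappa^{1/2}$ for degenerate switching costs to $\kappa^{1/4}$ for the quadratic one. We give a corresponding result for gradient oracles, and we determine the minimax regret for convex costs.

We also prove that methods which query all stages simultaneously need on the order of $\kappa^{1/2}\log(1/\varepsilon)$ rounds, however many calls each round contains. So the sequential use of fresh iterates advocated in [2] is necessary for optimal complexity.

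## 2 Related Work

### 2.1 Smoothed Online Convex Optimization

The optimal competitive ratio for $W=1$ and quadratic switching cost was found in [4]. Lower bounds that decay exponentially in $W$ appear in [1, 3]. They allow unlimited computation, and the window half of our lower bound adapts the construction of [1]. Averaging overlapping plans goes back to [5, 6]. Exponential decay of boundary effects underlies the analysis of predictive control [7] and of overlapping Schwarz methods [8]. We prove the version that we need by a weighted energy estimate of Agmon type.

### 2.2 Alternating Methods and Acceleration

For *linear* systems from elliptic equations, symmetric over-relaxation with polynomial acceleration is classically known to reach the fourth root of the condition number [9, 10]. This motivates our algorithm. Li, Sun and Toh [11] accelerate symmetric Gauss–Seidel cycles when the coupling is quadratic and one block is non-smooth. The cyclic method of [12] allows non-smooth terms in every block, but its bound gives $\kappa^{1/2}$ here. Our momentum scheme is Nesterov's [13]. As in linear coupling [14], the descent step need not follow the gradient. Section 7 uses the decreasing regularization of [15].

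### 2.3 Oracle Lower Bounds

Chain-like hard functions are classical [13]. Woodworth and Srebro [16] handle randomized proximal algorithms using random rotations and links with flat regions, and we use their technique. Bounds in terms of parallel depth appear in [17]. We know of no earlier lower bound on the computation per step in SOCO with predictions.

**Notation.** Bold letters denote stacked vectors. We write $(\Delta\mathbf u)_t=u_t-u_{t-1}$ for consecutive indices of $\mathbf u$, so $\|\Delta\mathbf u\|\le2\|\mathbf u\|$. Also $\langle\mathbf u,\mathbf w\rangle_A=\langle\mathbf u,A\mathbf w\rangle$, and $\mathcal P_{\mathcal X}$ is projection onto $\mathcal X$. The letters $c,C$ denote positive absolute constants.

## 3 Problem Formulation

Given a closed convex set $\mathcal X\subseteq\mathbb R^d$ and $x_0\in\mathcal X$, consider
$$\min_{x_1,\dots,x_N\in\mathcal X}J(\mathbf x):=\sum_{t=1}^N\big(f_t(x_t)+g(x_t-x_{t-1})\big).$$

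**A1.** Each $f_t:\mathbb R^d\to\mathbb R_+$ is convex, and is $\mu$-strongly convex on $\mathcal X$.

**A2.** The function $g:\mathbb R^d\to\mathbb R_+$ is $\gamma$-smooth and $\sigma$-strongly convex, with $g(0)=0$, $0\le\sigma\le\gamma$ and $\gamma\ge\mu$.

The quadratic switching cost is the case $\sigma=\gamma$. The sum-squared cost of [2] has $\sigma=0$. We set
$$\kappa=\gamma/\mu,\qquad n=\sqrt{\max\{1,\sigma/\mu\}},\qquad\chi=\kappa/n\ge1.$$
For gradient oracles we add the following assumption.

**A3.** Each $f_t$ is $\mu$-strongly convex and $l$-smooth on $\mathbb R^d$, and $\sigma=\gamma$.

Let $\theta_t=\arg\min_{\mathcal X}f_t$ and $\theta_0=x_0$. A *proximal call* with inputs $z\in\mathbb R^d$ and $\tau\in(0,\infty]$ returns
$$\operatorname{prox}_{\tau f_t}(z):=\arg\min_{x\in\mathcal X}f_t(x)+\tfrac1{2\tau}\|x-z\|^2.$$
In particular, $\tau=\infty$ returns $\theta_t$. A *gradient call* returns $f_t(z)$ and $\nabla f_t(z)$.

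A **$(W,K)$-algorithm** knows $\mathcal X,x_0,g,N$ and the constants above. As in [1, 2], its clock starts at $2-W$. At time $t$ it makes at most $K$ adaptive calls to costs $f_s$ with $s\le t+W-1$. If $t\ge1$, it then outputs $x_t\in\mathcal X$.

The dynamic regret is $\mathrm{Reg}=J(\mathbf x)-J(\mathbf x^\star)$, where $\mathbf x^\star$ is the offline optimum. We compare it with
$$V:=J(\mathbf x^\star)-\sum_tf_t(\theta_t).$$
Since $V\le J(\mathbf x^\star)$, a bound $\mathrm{Reg}\le\varepsilon V$ gives competitive ratio $1+\varepsilon$. It also gives a path-length bound of the kind in [1, 2]. Indeed, if the $f_t$ are $G$-Lipschitz on $\mathcal X$, then
$$V\le\frac\gamma2\sum_t\|\theta_t-\theta_{t-1}\|^2\le\kappa G\sum_t\|\theta_t-\theta_{t-1}\|.$$

## 4 RHAS for Proximable Stage Costs

We first build a solver for one interval of stages and then turn it into an online algorithm. In this section we absorb the indicator of $\mathcal X$ into $f_t$ and subtract constants so that $f_t(\theta_t)=0$. For $t\le0$, we let $f_t$ be the indicator of $\{x_0\}$ and set $x_t^\star=\theta_t=x_0$. For an interval $I$, define
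$$J_I=F+H,\qquad F(\mathbf x)=\sum_{t\in I}f_t(x_t),\qquad H(\mathbf x)=\sum_{t-1,\,t\in I}g(x_t-x_{t-1}).$$
The function $J_I$ is $1$-strongly convex in the norm of the tridiagonal matrix $A=\mu\mathbf I+\sigma\Delta^{\mathsf T}\Delta$.

### 4.1 Accelerated Sweeps

Label the stages of $I$ by $1,\dots,m$, and let $1/\tau=\gamma(1+1/n)$. A *sweep* from $\mathbf z$ sets $e_0=0$ and computes, for $t=1,\dots,m$,
$$\begin{aligned}x_t&=\operatorname{prox}_{\tau f_t}\big(z_t-\tau[\nabla H(\mathbf z)]_t+\tau\gamma e_{t-1}\big),\\ e_t&=x_t-z_t,\qquad p_t=\gamma e_{t-1}-(\mu+1/\tau)e_t.\end{aligned}\tag{1}$$
It returns $\mathbf x$ and $\mathbf r=A^{-1}\mathbf p$. For quadratic $g$, the first line is exactly the alternating update of [2]. We apply momentum to the filtered residual $\mathbf r$. The filter carries information backwards across the interval without any oracle calls.

**Algorithm 1 (Accelerated Sweeps).** The input is $\mathbf v^{(0)}$. Set $\alpha=1/(4\sqrt\chi)$, $a_0=0$ and $\mathbf x^{(0)}=\mathbf v^{(0)}$. For $k=0,1,\dots$:

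1. Let $a_{k+1}>a_k$ solve $(a_{k+1}-a_k)^2=\alpha^2a_{k+1}(1+a_{k+1})$. Put $s_k=a_{k+1}-a_k$ and $\beta_k=s_k(1+a_k)/(1+a_{k+1})$.
2. Sweep from $\mathbf z=(a_k\mathbf x^{(k)}+\beta_k\mathbf v^{(k)})/(a_k+\beta_k)$ to obtain $\mathbf x^{(k+1)}$ and $\mathbf r$.
3. Set $\mathbf v^{(k+1)}=\big((1+a_k)\mathbf v^{(k)}+s_k(\mathbf z-\mathbf r)\big)/(1+a_{k+1})$.

### 4.2 Receding Horizon Implementation

Because $A^{-1}$ is dense, Algorithm 1 cannot be pipelined as in [1, 2]. We run it on overlapping intervals instead. For an integer $b$ and $j=0,\dots,\lceil N/b\rceil$, let
$$I_j=\{t\le N:|t-jb|\le2b\}.$$

**Algorithm 2 (RHAS).** Set $b=\lfloor W/4\rfloor$ and $k=\lfloor K/5\rfloor-1$.

1. During times $(j-2)b+1,\dots,(j-1)b$, compute $\boldsymbol\theta$ on $I_j$ and run $k$ iterations of Algorithm 1 on $I_j$ from $\mathbf v^{(0)}=\mu A^{-1}\boldsymbol\theta$. Call the resulting plan $\mathbf y^j$.
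2. For $jb<t\le(j+1)b$, play
$$x_t=(1-\omega)y^j_t+\omega y_t^{j+1},\qquad\omega=t/b-j.\tag{2}$$

Since $W\ge4b$, all of $I_j$ is visible when work on it starts. It has at most $5b$ stages, so the work takes at most $5b(k+1)\le bK$ calls, spread over $b$ steps. Hence RHAS is a $(W,K)$-algorithm. Its other work per step is $O(Kd)$ arithmetic operations and $O(K)$ evaluations of $\nabla g$.

### 4.3 Regret Bound for RHAS

The analysis has three steps, each under A1 and A2.

**i) A sweep gives the guarantee of a gradient step at condition number $16\chi$.**

**Lemma 1 (Appendix A).** If $m\ge\max\{n,2\}$, a sweep from any $\mathbf z$ satisfies, for all $\mathbf u$,
$$J_I(\mathbf u)\ge J_I(\mathbf x)+\tfrac{\alpha^2}2\|\mathbf r\|_A^2+\langle\mathbf r,\mathbf u-\mathbf z\rangle_A+\tfrac12\|\mathbf u-\mathbf z\|_A^2.\tag{3}$$

**ii) Momentum takes a square root.**

**Lemma 2.** If $m\ge\max\{n,2\}$, then for all $k\ge1$ and all feasible $\mathbf u$,
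$$J_I(\mathbf x^{(k)})-J_I(\mathbf u)\le\frac{\|\mathbf v^{(0)}-\mathbf u\|_A^2}{2\sinh^2\big(k/(8\sqrt\chi)\big)}.$$

*Proof.* All norms and inner products in this proof are those of $A$. Put
$$\bar{\mathbf v}=\frac{(1+a_k)\mathbf v^{(k)}+s_k\mathbf z}{1+a_{k+1}}.$$
The choice of $\mathbf z$ gives $a_k(\mathbf x^{(k)}-\mathbf z)=s_k(\mathbf z-\bar{\mathbf v})$. Add $a_k$ times (3) at $\mathbf x^{(k)}$ to $s_k$ times (3) at $\mathbf u$, omitting the first inequality if $k=0$. This yields
$$a_kJ_I(\mathbf x^{(k)})+s_kJ_I(\mathbf u)\ge a_{k+1}J_I(\mathbf x^{(k+1)})+\tfrac{\alpha^2a_{k+1}}2\|\mathbf r\|^2+s_k\langle\mathbf r,\mathbf u-\bar{\mathbf v}\rangle+\tfrac{s_k}2\|\mathbf u-\mathbf z\|^2.$$
Since $\alpha^2a_{k+1}=s_k^2/(1+a_{k+1})$, the two terms containing $\mathbf r$ sum to
$$\tfrac{1+a_{k+1}}2\big(\|\mathbf v^{(k+1)}-\mathbf u\|^2-\|\bar{\mathbf v}-\mathbf u\|^2\big).$$
By convexity,
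$$(1+a_{k+1})\|\bar{\mathbf v}-\mathbf u\|^2\le(1+a_k)\|\mathbf v^{(k)}-\mathbf u\|^2+s_k\|\mathbf z-\mathbf u\|^2.$$
Hence $a_k\big(J_I(\mathbf x^{(k)})-J_I(\mathbf u)\big)+\frac{1+a_k}2\|\mathbf v^{(k)}-\mathbf u\|^2$ is non-increasing in $k$.

The function $\operatorname{arcsinh}\sqrt a$ is concave, with derivative $1/(2\sqrt{a(1+a)})$. It therefore grows by at least $\alpha/2$ from $a_k$ to $a_{k+1}$. Thus $a_k\ge\sinh^2(\alpha k/2)$. ∎

**iii) Approximate plans can be stitched together.**

**Lemma 3 (Appendix B).** Let $b\ge4\sqrt\kappa$ and $S=\sinh\big(b/(4\sqrt\kappa)\big)$. If $J_{I_j}(\mathbf y^j)\le\min J_{I_j}+\delta_j$ for every $j$, then the actions (2) satisfy
$$\mathrm{Reg}\le\sum_j\Big(4\delta_j+\frac\mu{S^2}\sum_{t\in I_j}\|y^j_t-x^\star_t\|^2\Big).$$

**Theorem 1 (Regret of RHAS).** Under A1 and A2, if $b\ge4\sqrt\kappa$ and $k\ge1$, then
$$\mathrm{Reg}(\mathrm{RHAS})\le40\left(\frac1{\sinh^2\big(b/(4\sqrt\kappa)\big)}+\frac1{\sinh^2\big(k/(8\sqrt\chi)\big)}\right)V.$$

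*Proof.* Let $V_j=J_{I_j}(\mathbf x^\star)$. Each stage lies in at most five intervals, so $\sum_jV_j\le5V$. Since $f_t(x)\ge\frac\mu2\|x-\theta_t\|^2$,
$$\mu\sum_{t\in I_j}\|y^j_t-x^\star_t\|^2\le4J_{I_j}(\mathbf y^j)+4V_j\le8V_j+4\delta_j.$$
As $S>1$, Lemma 3 gives
$$\mathrm{Reg}\le8\sum_j\delta_j+40V/S^2.\tag{4}$$
The quadratic $\frac\mu2\|\mathbf u-\boldsymbol\theta\|^2+\frac\sigma2\|\Delta\mathbf u\|^2$ is non-negative and lies below $J_{I_j}$. Its Hessian is $A$ and its minimizer is $\mu A^{-1}\boldsymbol\theta$. Therefore
$$\tfrac12\|\mu A^{-1}\boldsymbol\theta-\mathbf u\|_A^2\le J_{I_j}(\mathbf u).\tag{5}$$
By Lemma 2 at the minimizer of $J_{I_j}$, we may take $\delta_j=V_j/\sinh^2(k/(8\sqrt\chi))$. Substituting in (4) proves the theorem. ∎

## 5 Smooth Stage Costs and Quadratic Switching Costs

Assume A3, and suppose that only gradient calls and projections are available. Let $L=l+\gamma$ and $\chi_s=L/\sqrt{\mu\gamma}$. The algorithm RHAS-S differs from RHAS in three ways.

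1. In $\tau$ and in the coefficients of $e_{t-1}$ in (1), replace $\gamma$ by $L$. In $\alpha$, replace $\chi$ by $\chi_s$.
2. At each of the $N$ original stages, replace $f_t$ in (1) by
$$\tilde f_t(x)=f_t(q_t)+\langle\nabla f_t(q_t),x-q_t\rangle+\tfrac\mu2\|x-q_t\|^2,\qquad q_t=z_t+e_{t-1}.$$
The proximal step is then a projection.
3. Replace $\boldsymbol\theta$ by $\hat{\boldsymbol\theta}$, where $\hat\theta_t=x_0$ for $t\le1$ and $\hat\theta_{t+1}=\mathcal P_{\mathcal X}(\hat\theta_t-\nabla f_t(\hat\theta_t)/l)$. This is the initialization of [1, 2].

The number of calls does not increase.

**Theorem 2 (Regret of RHAS-S).** Under A1–A3, if $b\ge4\sqrt\kappa$ and $k\ge1$, then
$$\mathrm{Reg}(\text{RHAS-S})\le\left(\frac{40}{\sinh^2\big(b/(4\sqrt\kappa)\big)}+\frac{480\,(l/\mu)^2}{\sinh^2\big(k/(8\sqrt{\chi_s})\big)}\right)V.$$

*Proof.* Appendix A shows that Lemma 1, and hence Lemma 2, holds with $\chi_s$. It remains to bound the initial error.

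A projected gradient step is a $(1-\mu/l)$-contraction, so
$$\|\hat\theta_t-\theta_t\|\le(1-\mu/l)\|\hat\theta_{t-1}-\theta_{t-1}\|+\|\theta_t-\theta_{t-1}\|.$$
Over the whole horizon, this gives
$$\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|\le\frac l\mu\|\Delta\boldsymbol\theta\|\le\frac l\mu\big(\|\Delta\mathbf x^\star\|+2\|\mathbf x^\star-\boldsymbol\theta\|\big)\le\frac l\mu\sqrt{10V/\mu}.$$
On $I_j$, inequality (5) and $A\succeq\mu\mathbf I$ give
$$\tfrac12\|\mu A^{-1}\hat{\boldsymbol\theta}-\mathbf u\|_A^2\le2J_{I_j}(\mathbf u)+\mu\sum_{t\in I_j}\|\hat\theta_t-\theta_t\|^2.$$
Lemma 2 now yields $\sum_j\delta_j\le60(l/\mu)^2V/\sinh^2(k/(8\sqrt{\chi_s}))$. Apply (4). ∎

## 6 Lower Bounds

Write $x=(x',x'')\in\mathbb R^{d/2}\times\mathbb R^{d/2}$. Throughout this section,
$$\mathcal X=\{\|x\|\le R\},\qquad x_0=0,\qquad g(x)=\tfrac\sigma2\|x'\|^2+\tfrac\gamma2\|x''\|^2.$$
Algorithms may randomize and do unlimited computation between calls. Proximal inputs are unrestricted. Gradient calls are also allowed, at points of norm at most $\bar R$, where $\bar R$ is arbitrary but independent of $d$.

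### 6.1 Hidden Chains

A *frame* is an orthonormal tuple $U=(u_1,\dots,u_m)$ in $\mathbb R^{d/2}$. Given a constant $w_0$, define for $1\le i\le m$
$$w_{2i-1}(x)=\langle u_i,x'-x''\rangle,\qquad w_{2i}(x)=\langle u_i,x'+x''\rangle,\qquad\ell_i=w_{2i-1}-w_{2i-2}.$$
The *chain cost* with parameters $\Lambda,\delta>0$ is
$$f_U(x)=\frac\mu2\|x\|^2+\frac\Lambda2\sum_{i=1}^m\big(|\ell_i(x)|-\delta\big)_+^2.$$
The links $\ell_i$ have mutually orthogonal gradients, of squared norm at most $4$. Because of this orthogonality, a call uncovers only one more frame vector.

**Lemma 4 (Appendix C).** Fix $m,N,T,R,\bar R,\delta$. Draw at most $N$ mutually orthogonal frames uniformly at random. Let each stage cost be either a fixed function or a chain cost on one of the frames. Suppose an algorithm makes at most $T$ calls, grouped into rounds. The inputs in a round depend only on earlier rounds and on the algorithm's random seed, and each round touches at most one frame.

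If $d$ is large enough, then with probability at least $1/2$, every frame touched in fewer than $m$ rounds has $|w_{2m}(x_t)|\le\delta$ for all actions $x_t$.

The other stages will penalize $x''$ more than $x'$. This couples $w_{2i-1}$ to $w_{2i}$ and joins the links into one path.

**Lemma 5 (Appendix D).** Let $v>0$ and $0<\nu'<\nu''$. Put $\Lambda=(\nu''-\nu')/4$ and $\zeta=\sqrt{\nu'/(2\Lambda)}$. There is a $w_0$, independent of $U$ and $d$, such that
$$q(x)=\sum_{i=1}^m\Big(\frac{\nu'}2\langle u_i,x'\rangle^2+\frac{\nu''}2\langle u_i,x''\rangle^2+\frac\Lambda2\ell_i(x)^2\Big)$$
satisfies $\min q\le v$, and $q(x)\ge v(1+2e^{-4m\zeta})$ whenever $w_{2m}(x)=0$.

Below, $v=\mu R^2/4$, and $J_0$ denotes the objective with $\delta=0$. On $\mathcal X^N$ we have $J_0-O(\delta)\le J\le J_0$. Constants in $O(\delta)$ never depend on $d$, so we choose $\delta$ first and $d$ last.

### 6.2 Lower Bound for All Algorithms

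**Theorem 3.** Let $W,K\ge1$ and $N\ge12(W+\sqrt\kappa)$. For all large enough even $d$, the following hold.

(a) For every randomized $(W,K)$-algorithm there are costs satisfying A1 with $J(\mathbf x^\star)\le\mu R^2N$ and
$$\mathbb E\,\mathrm{Reg}\ge c\,\mu R^2N\exp\Big(-C\min\Big\{\frac W{\sqrt\kappa},\frac K{\sqrt\chi}\Big\}\Big).$$

(b) If $\sigma=\gamma$, $l\ge4\gamma$, and the algorithm makes only gradient calls, the same holds with $\chi_s$ in place of $\chi$ and with costs satisfying A3.

*Proof.* Appendix E proves the bound in $W$. Here we prove the bound in $K$. The theorem follows by using whichever instance gives the larger bound.

*The instance.* Let $\mathcal S$ be the set of even integers in $(N/2,N]$, so $|\mathcal S|\ge N/5$. Give each $s\in\mathcal S$ a chain cost on its own frame $U_s$, with $m=20K$ and frames drawn as in Lemma 4. Odd stages have cost $\frac\mu2\|x\|^2+\frac\gamma2\|x''\|^2$. The remaining stages have cost $\frac\mu2\|x\|^2$.

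For $y\in\mathbb R^N$ and $y_0=0$, define
$$\begin{aligned}y^{\mathsf T}B'y&=\mu\sum_ty_t^2+\sigma\sum_t(y_t-y_{t-1})^2,\\ y^{\mathsf T}B''y&=\mu\sum_ty_t^2+\gamma\sum_t(y_t-y_{t-1})^2+\gamma\sum_{t\text{ odd}}y_t^2.\end{aligned}$$
Either matrix $B$ has non-positive off-diagonal entries and row sums at least $\mu$. So its inverse $\Gamma$ is entrywise non-negative, with row sums at most $1/\mu$. The minimum of $y^{\mathsf T}By$ subject to $y_s=1$ is $1/\Gamma_{ss}$, attained at $y_t=\Gamma_{ts}/\Gamma_{ss}$. These values lie in $[0,1]$, because truncating to $[0,1]$ does not increase the form.

Call the two minima $\nu_s'$ and $\nu_s''$. Choose the parameters $\Lambda_s$ and $w_0$ of stage $s$ by applying Lemma 5 to them.

*The decay rate.* Take $y_t=(1-|t-s|/\lceil n\rceil)_+$. For $s\ge\lceil n\rceil$ this shows
$$\nu_s'\le\mu\lceil n\rceil+2\sigma/\lceil n\rceil\le4\mu n.\tag{6}$$
For $s\in\mathcal S$, the minimizer $y$ for $B''$ satisfies $(\mu+3\gamma)y_{s-1}=\gamma(y_s+y_{s-2})\ge\gamma$. Hence $y_{s-1}\ge1/4$, and
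$$\nu_s''\ge y^{\mathsf T}B'y+\gamma y_{s-1}^2\ge\nu_s'+\gamma/16.$$
Thus $\Lambda_s\ge\gamma/64$ and $\zeta_s^2\le128/\chi$.

*The comparator.* The function $J_0$ splits into one quadratic for each frame and a non-negative quadratic form in the remaining directions. In the part belonging to $U_s$, links occur only at time $s$. Minimizing that part over all other times leaves exactly $q_s(x_s)$, with $q_s$ as in Lemma 5.

Let $\bar{\mathbf x}$ minimize $J_0$ without constraints. Then $q_s(\bar x_s)\le v$, so the component of $\bar x_s'$ in $\operatorname{span}U_s$ has squared norm at most $2v\Gamma'_{ss}$. At time $t$, the squared norm of that component is at most
$$2v(\Gamma'_{ts})^2/\Gamma'_{ss}\le2v\Gamma'_{ts}.$$
Summing over $s$ gives $\|\bar x_t'\|^2\le2v/\mu$. The same argument applies to $\bar x_t''$. So $\|\bar x_t\|\le R$, and
$$J(\mathbf x^\star)\le J_0(\bar{\mathbf x})=\sum_{s\in\mathcal S}\min q_s\le\mu R^2N.$$

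*The regret.* The algorithm makes at most $2NK$ calls. At most $N/10$ frames receive $m$ or more of them, so at least $N/10$ frames receive fewer. Apply Lemma 4 with one call per round. With probability at least $1/2$,
$$\mathrm{Reg}\ge\sum_{s\in\mathcal S}\big(q_s(x_s)-\min q_s\big)-O(\delta)\ge\frac{Nv}5e^{-960K/\sqrt\chi}-O(\delta).$$
Regret is always non-negative. Taking $\delta$ small and averaging over the frames proves (a).

*Part (b).* Add the known term $\frac l{16}\|x''\|^2$ to each chain cost. This does not change the information in a gradient call. It adds $l/8$ to the diagonal entries of $B''$ indexed by $\mathcal S$. Using $\nu_s'\ge\mu$ and $\nu''_s\le B''_{ss}$, we get
$$l/8\le\nu_s''-\nu_s'\le2\gamma+l/8.$$
The modified costs have smoothness at most $\mu+l/8+4\Lambda_s\le l$. Also $\zeta_s^2\le64\sqrt{\mu\gamma}/l\le80/\chi_s$. The rest of the proof is unchanged. ∎

Theorems 1–3 together give the main result.

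**Corollary 1 (Optimal window and computation).** There is an absolute $\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$. Competitive ratio $1+\varepsilon$ on all instances satisfying A1 and A2 is attained by a deterministic $(W,K)$-algorithm if
$$W\ge C\sqrt\kappa\log(1/\varepsilon)\quad\text{and}\quad K\ge C\sqrt\chi\log(1/\varepsilon).$$
No randomized algorithm attains it if
$$W\le c\sqrt\kappa\log(1/\varepsilon)\quad\text{or}\quad K\le c\sqrt\chi\log(1/\varepsilon).$$
For gradient calls under A3, with $l\ge4\gamma$ and $\varepsilon\le\min\{\varepsilon_0,\mu/l\}$, the same statements hold with $\chi_s$.

### 6.3 Lower Bound for Simultaneous Updates

An algorithm has *depth* $K$ if its calls can be arranged in $K$ rounds whose inputs depend only on earlier rounds and on its random seed. Proximal gradient descent and FISTA, run for $W$ iterations from the stage minimizers as in [2], have depth $W+1$.

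**Theorem 4.** Let $\sigma=\gamma$ and $K\ge1$. For all large enough $N$, every $T$, and all large enough even $d$, the following holds. For every randomized algorithm of depth $K$ making at most $T$ calls, even with $W=N$, there are costs satisfying A1 with $J(\mathbf x^\star)\le\mu R^2N$ and
$$\mathbb E\,\mathrm{Reg}\ge c\,\mu R^2Ne^{-CK/\sqrt\kappa}.$$

*Proof.* Keep the odd stages of Theorem 3. Give all even stages the *same* chain cost, with $m=K+1$. At $\delta=0$, put
$$\Phi(x,y)=f_{\rm even}(x)+f_{\rm odd}(y)+\gamma\|x-y\|^2.$$
Minimizing over $y$ and over the directions outside the frame gives the function $q$ of Lemma 5, with
$$\nu'=\mu+\frac{2\gamma\mu}{2\gamma+\mu}\le2\mu,\qquad\nu''-\nu'=\frac{4\gamma^3}{(2\gamma+\mu)(3\gamma+\mu)}\ge\frac\gamma3.$$
Choose $\Lambda$ and $w_0$ as in that lemma. Then $\zeta^2\le12/\kappa$.

The cost $J_0$ is at least half the sum of $\Phi$ over the $N-1$ pairs of consecutive stages. By Lemmas 4 and 5, with probability at least $1/2$ the algorithm pays at least
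$$\tfrac{N-1}2\,v(1+2e^{-4m\zeta})-O(\delta).$$
Both components of the minimizer of $\Phi$ lie in $\mathcal X$, since $\min\Phi\le v$. Alternating between them costs at most $\frac{N-1}2v+v+\frac\gamma2R^2$. Subtracting, and taking $N$ large and then $\delta$ small, proves the claim. ∎

## 7 Convex Stage Costs

Without strong convexity, $K$ calls per step are worth a window of order $K^2$.

**Theorem 5.** Let $g=\frac\gamma2\|\cdot\|^2$, $W,K\ge1$ and $N\ge24W$. Consider convex stage costs on sets of diameter at most $D$, in arbitrary dimension. The minimax regret of $(W,K)$-algorithms with proximal calls, deterministic or randomized, is
$$\Theta\left(\frac{\gamma D^2N}{\min\{W,K^2\}^2}\right).$$

*Proof.* For the lower bound, use Theorem 3(a) with $\sigma=\gamma$, $R=D/2$ and $\sqrt\kappa=\min\{W,K^2\}$.

For the upper bound, first suppose $W<16$ or $K<300$. Playing a minimizer of each $f_t$ then suffices, since it has regret at most $\gamma D^2N/2$.

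Otherwise, let $r\ge0$ be the largest integer with $2^r\le\min\{W/16,(K/300)^2\}$. Put $b=2^{r+2}$ and $\mu_i=\gamma4^{-i}$. Fix an interval $I_j$, and let $m_j$ count its stages $t\ge1$. Define
$$J^i(\mathbf x)=J_{I_j}(\mathbf x)+\frac{\mu_i}2\sum_{t\in I_j}\|x_t-x_0\|^2.$$
For this objective $n=\chi=2^i$, and a proximal step still costs one call.

For $i=0,\dots,r$, run $\lceil16\cdot2^{i/2}\rceil$ iterations of Algorithm 1 on $J^i$. Start from the previous output, or from the constant path $x_0$ when $i=0$. We claim that run $i$ ends with gap at most $\mu_iD^2m_j$.

Let $\mathbf u$ minimize $J^i$. For $i=0$ we have $A\preceq5\gamma\mathbf I$, so $\frac12\|\mathbf v^{(0)}-\mathbf u\|_A^2\le\frac52\mu_0D^2m_j$. For $i\ge1$, strong convexity and induction give
$$\tfrac12\|\mathbf v^{(0)}-\mathbf u\|_A^2\le J^i(\mathbf v^{(0)})-J^i(\mathbf u)\le\Big(\mu_{i-1}+\frac{\mu_{i-1}-\mu_i}2\Big)D^2m_j\le6\mu_iD^2m_j.$$
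Since $\sinh^2 2>6$, Lemma 2 proves the claim.

The runs use at most $60\cdot2^{r/2}\le K/5$ sweeps in total, so they fit the schedule of Algorithm 2. Stitch the final plans by (2). By Lemma 3 and $\sum_jm_j\le5N$, the regret for the $\mu_r$-regularized costs is at most $25\mu_rD^2N$. Removing the regularizer adds at most $\mu_rD^2N/2$. Finally, $\mu_r\le C\gamma/\min\{W,K^2\}^2$. ∎

## 8 Conclusion

Prediction and computation in SOCO are governed by different condition numbers. With quadratic switching costs, the window must scale as $\kappa^{1/2}$, but the work per step need only scale as $\kappa^{1/4}$. Accelerated alternating sweeps attain both limits, and simultaneous updates cannot.

Three questions remain open. We have not matched the absolute constants in the exponents. Our lower bounds require high dimension, and fewer calls may suffice when $d$ is small. For gradient oracles, we have proved optimality only when $l\ge4\gamma$.

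## Appendix A (The sweep inequality, Lemma 1)

Optimality in (1) says that $\mathbf p+\mu\mathbf e-\nabla H(\mathbf z)\in\partial F(\mathbf x)$. Together with A1 and A2, this gives
$$\begin{aligned}F(\mathbf u)-F(\mathbf x)&\ge\langle\mathbf p+\mu\mathbf e-\nabla H(\mathbf z),\mathbf u-\mathbf x\rangle+\tfrac\mu2\|\mathbf u-\mathbf x\|^2,\\ H(\mathbf u)-H(\mathbf x)&\ge\langle\nabla H(\mathbf z),\mathbf u-\mathbf x\rangle+\tfrac\sigma2\|\Delta(\mathbf u-\mathbf z)\|^2-\tfrac\gamma2\|\Delta\mathbf e\|^2.\end{aligned}$$
Add these and substitute $\mathbf u-\mathbf x=(\mathbf u-\mathbf z)-\mathbf e$. We obtain
$$J_I(\mathbf u)\ge J_I(\mathbf x)+\mathcal D+\langle\mathbf p,\mathbf u-\mathbf z\rangle+\tfrac12\|\mathbf u-\mathbf z\|_A^2,$$
where
$$\mathcal D=-\langle\mathbf p,\mathbf e\rangle-\tfrac\mu2\|\mathbf e\|^2-\tfrac\gamma2\|\Delta\mathbf e\|^2.$$
It remains to bound $\mathcal D$ from below.

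Put $\lambda=\gamma/n$, so that $-p_t=(\lambda+\mu)e_t+\gamma(e_t-e_{t-1})$. We have
$$2\sum_{t=1}^m\langle e_t-e_{t-1},e_t\rangle=\|e_m\|^2+\|e_1\|^2+\|\Delta\mathbf e\|^2.\tag{7}$$
Hence
$$2\mathcal D\ge(2\lambda+\mu)\|\mathbf e\|^2+\gamma\|e_m\|^2.\tag{8}$$
Summation by parts gives
$$-\langle\mathbf p,\mathbf r\rangle=(\lambda+\mu)\langle\mathbf e,\mathbf r\rangle-\gamma\sum_{t<m}\langle e_t,r_{t+1}-r_t\rangle+\gamma\langle e_m,r_m\rangle.$$
Apply Cauchy–Schwarz to the three terms, with weights $\lambda+\mu$, $\lambda$ and $\gamma$. By (8),
$$\|\mathbf r\|_A^4=\langle\mathbf p,\mathbf r\rangle^2\le2\mathcal D\,\big[(\lambda+\mu)\|\mathbf r\|^2+\gamma n\|\Delta\mathbf r\|^2+\gamma\|r_m\|^2\big].\tag{9}$$

For every $t$, telescoping gives $\|r_m\|^2\le\|r_t\|^2+2\|\mathbf r\|\|\Delta\mathbf r\|$. Averaging over $t$ and using $m\ge n$, we get
$$\|r_m\|^2\le\tfrac2n\|\mathbf r\|^2+n\|\Delta\mathbf r\|^2.$$
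The bracket in (9) is therefore at most
$$\mu\|\mathbf r\|^2+\chi\big(3\mu\|\mathbf r\|^2+2\mu n^2\|\Delta\mathbf r\|^2\big)\le12\chi\|\mathbf r\|_A^2.$$
Here we used $\mu n^2\le\mu+\sigma$ and $\|\Delta\mathbf r\|^2\le4\|\mathbf r\|^2$. Thus $\mathcal D\ge\|\mathbf r\|_A^2/(24\chi)\ge\frac{\alpha^2}2\|\mathbf r\|_A^2$, which proves (3).

*The smooth sweep.* Run the same argument with $\tilde f_t$ restricted to $\mathcal X$. We have $\tilde f_t\le f_t$. Since $x_t-q_t=e_t-e_{t-1}$, we also have
$$f_t(x_t)\le\tilde f_t(x_t)+\tfrac l2\|e_t-e_{t-1}\|^2.$$
Passing back to $f_t$ therefore subtracts at most $\frac l2(\|e_1\|^2+\|\Delta\mathbf e\|^2)$ from $\mathcal D$. Identity (7) now enters with coefficient $L=\gamma+l$, which covers this loss. So (8) and all later steps hold with $L$ in place of $\gamma$ and $\lambda=L/n$. The resulting condition number is $L/(\mu n)=\chi_s$. ∎

## Appendix B (Stitching the plans, Lemma 3)

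Let $\pi_t=\nabla g(x_t^\star-x_{t-1}^\star)$ for $t\le N$, and let $\pi_{N+1}=0$. Optimality gives $\pi_{t+1}-\pi_t\in\partial f_t(x_t^\star)$. Define
$$\begin{aligned}\phi_t(u)&=f_t(x_t^\star+u)-f_t(x_t^\star)-\langle\pi_{t+1}-\pi_t,u\rangle,\\ \psi_t(u)&=g(x_t^\star-x_{t-1}^\star+u)-g(x_t^\star-x_{t-1}^\star)-\langle\pi_t,u\rangle.\end{aligned}$$
Both are convex and vanish at $0$. Moreover, $\phi_t(u)\ge\frac\mu2\|u\|^2$ and $0\le\psi_t(u)\le\frac\gamma2\|u\|^2$.

For $I=[t_-,t_+]$, put
$$E_I(\mathbf e)=\sum_{t\in I}\phi_t(e_t)+\sum_{t-1,\,t\in I}\psi_t(e_t-e_{t-1}).$$
Summation by parts yields
$$J_I(\mathbf x^\star+\mathbf e)-J_I(\mathbf x^\star)=E_I(\mathbf e)+\langle\pi_{t_++1},e_{t_+}\rangle-\langle\pi_{t_-},e_{t_-}\rangle.\tag{10}$$

*Step 1: each plan is accurate in the middle of its interval.* Fix $j$. Let $\mathbf e=\mathbf e^j=\mathbf y^j-\mathbf x^\star$ on $I_j$, and let $M_j=\{t\le N:|t-jb|\le b\}$. Put
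$$\eta=\frac1{4\sqrt\kappa},\qquad d_t=\min\{b,\,2b-|t-jb|\},\qquad w_t=\frac{\sinh^2(\eta d_t)}{S^2}.$$
Then $w_t=1$ on $M_j$. The weight vanishes at the left end of $I_j$. It also vanishes at the right end, unless that end is $N$, where $\pi_{N+1}=0$.

The feasible path $x_t^\star+(1-w_t)e_t$ therefore has the same boundary terms in (10) as $\mathbf y^j$. Hence
$$E_{I_j}(\mathbf e)\le E_{I_j}\big(((1-w_t)e_t)_t\big)+\delta_j.\tag{11}$$

By convexity, $\phi_t((1-w_t)e_t)\le(1-w_t)\phi_t(e_t)$. For an edge $(t-1,t)$, let $\bar w>0$ be the larger of its two weights, and let $t'$ be the other endpoint. Then
$$(1-w_t)e_t-(1-w_{t-1})e_{t-1}=(1-\bar w)(e_t-e_{t-1})-(w_t-w_{t-1})e_{t'}.$$
By convexity, $\psi_t$ of this vector is at most
$$(1-\bar w)\psi_t(e_t-e_{t-1})+\frac{\gamma(w_t-w_{t-1})^2}{2\bar w}\|e_{t'}\|^2.\tag{12}$$
The mean value theorem and $\cosh^2=1+\sinh^2$ give
$$\frac{(w_t-w_{t-1})^2}{\bar w}\le4\big(\sqrt{w_t}-\sqrt{w_{t-1}}\big)^2\le4\eta^2\exp(2\eta)(w_{t'}+S^{-2}).$$
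Since $\exp(2\eta)\le2$, the last term of (12) is at most
$$\tfrac12w_{t'}\phi_{t'}(e_{t'})+\frac\mu{4S^2}\|e_{t'}\|^2.$$
That term is zero when the two weights agree, and each stage is the strictly lighter endpoint of at most one edge. Substitute in (11), rearrange, and discard the non-negative terms outside $M_j$. This gives
$$E_{M_j}(\mathbf e^j)\le2\delta_j+\frac\mu{2S^2}\|\mathbf e^j\|^2.\tag{13}$$

*Step 2: blending loses at most a factor of two.* Let $\bar{\mathbf e}=\mathbf x-\mathbf x^\star$. By (10), $\mathrm{Reg}=E_{[0,N]}(\bar{\mathbf e})$. For $jb<t\le(j+1)b$, convexity gives $\phi_t(\bar e_t)\le\phi_t(e_t^j)+\phi_t(e_t^{j+1})$. Also,
$$\bar e_t-\bar e_{t-1}=(1-\omega)(\Delta\mathbf e^j)_t+\omega(\Delta\mathbf e^{j+1})_t+\tfrac1b\big(e_{t-1}^{j+1}-e_{t-1}^j\big).$$
Smoothness and $\|\nabla\psi_t\|^2\le2\gamma\psi_t$ imply $\psi_t(u+u')\le2\psi_t(u)+\gamma\|u'\|^2$. Therefore
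$$\psi_t(\bar e_t-\bar e_{t-1})\le\sum_{i\in\{j,j+1\}}\Big(2\psi_t\big((\Delta\mathbf e^i)_t\big)+\frac{4\kappa}{b^2}\phi_{t-1}(e_{t-1}^i)\Big).$$
Both $t-1$ and $t$ lie in $M_j\cap M_{j+1}$, and $4\kappa/b^2\le1$. Summing over $t$ gives $\mathrm{Reg}\le2\sum_jE_{M_j}(\mathbf e^j)$. Now apply (13). ∎

## Appendix C (Frame vectors stay hidden, Lemma 4)

Consider an idealized run. In the $k$-th round that touches a frame, for $k\le m$, we expose its vector $u_k$ after the inputs have been chosen. We answer using the truncated chain cost that keeps only the links $\ell_1,\dots,\ell_k$. Later rounds on that frame are answered exactly.

Every answer depends only on exposed vectors. So, given the past and the algorithm's seed, the unexposed vectors form a uniform orthonormal family in the orthogonal complement of the exposed ones.

Let $P$ project both halves of $\mathbb R^d$ onto this complement. Put $\epsilon=\min\{1/2,\ \delta/(8\max\{R,\bar R\})\}$. Call the run *good* if every input $z$, and every vector $u$ that is unexposed when $z$ is chosen, satisfy
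$$|\langle u,z'\rangle|,\ |\langle u,z''\rangle|\le\epsilon\|Pz\|,$$
and if the same holds at the end of the run for every action in place of $z$.

Each of these inner products has conditional second moment at most $\|Pz\|^2/(d/2-mN)$. By Markov's inequality and a union bound, the run fails to be good with probability at most
$$\frac{2(T+N)mN}{\epsilon^2(d/2-mN)}.$$
This is below $1/2$ for large $d$.

We claim that all answers in a good run are correct for the true costs. Consider an input $z$ in the $k$-th round on a frame, with $k<m$. A link with $i>k$ is linear and involves only vectors that were unexposed when $z$ was chosen. Hence $|\ell_i(z)|\le4\epsilon\|Pz\|$.

*Gradient calls.* Here $|\ell_i(z)|\le\delta$, so the omitted terms and their gradients vanish at $z$.

*Proximal calls.* Let $y$ be the idealized answer. The optimality condition over the ball gives
$$y\in\lambda z+\operatorname{span}\{\nabla\ell_1,\dots,\nabla\ell_k\}\qquad\text{for some }\lambda\ge0.$$
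Let $P_+$ be the projection after $u_k$ is exposed. Then $\lambda\|P_+z\|=\|P_+y\|\le R$, and
$$\|P_+z\|^2\ge(1-2\epsilon^2)\|Pz\|^2\ge\tfrac14\|Pz\|^2.$$
Since the link gradients are orthogonal, $|\ell_i(y)|=\lambda|\ell_i(z)|\le8\epsilon R\le\delta$ for $i>k$. The omitted terms are non-negative and vanish at $y$. So $y$ is also the true proximal point.

A good run therefore coincides with the real run. If a frame is touched in fewer than $m$ rounds, its vector $u_m$ is never exposed, and $|w_{2m}(x_t)|\le2\epsilon R\le\delta$. ∎

## Appendix D (Cost of an unfinished chain, Lemma 5)

In the coordinates $w_1,\dots,w_{2m}$, the choice $\Lambda=(\nu''-\nu')/4$ gives
$$q=\frac\Lambda2\sum_{i=1}^{2m}(w_i-w_{i-1})^2+\frac{\nu'}4\sum_{i=1}^{2m}w_i^2.$$
Define $\xi>0$ by $2\cosh\xi-2=\zeta^2$, so that $\xi\le\zeta$. The interior stationarity equations are $w_{i-1}+w_{i+1}=2w_i\cosh\xi$. By summation by parts, a solution that vanishes at the far end has cost $\frac\Lambda2w_0(w_0-w_1)$.

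On the infinite path, the solution $w_i=w_0e^{-\xi i}$ costs $\frac\Lambda2w_0^2(1-e^{-\xi})$. Choose $w_0$ to make this equal to $v$. Truncating the path shows $\min q\le v$.

Under the constraint $w_{2m}=0$, the minimizer is $w_i=w_0\sinh((2m-i)\xi)/\sinh(2m\xi)$. Its cost is
$$\frac\Lambda2w_0^2\Big(1-\frac{\sinh((2m-1)\xi)}{\sinh(2m\xi)}\Big)=v\Big(1+\frac{1+e^\xi}{e^{4m\xi}-1}\Big)\ge v\big(1+2e^{-4m\zeta}\big).\qquad∎$$

## Appendix E (The window bound in Theorem 3)

Let $f_t(x)=\frac\mu2\|x-\theta_t\|^2$, with every $\theta_t$ on one coordinate axis of $x''$. We identify this axis with $\mathbb R$. Split time into blocks of length $p=\lceil\sqrt\kappa\rceil$. On each block, let $\theta_t$ be constant and equal to $\pm R$, with independent fair signs. Then $J(\mathbf x^\star)\le J(\mathbf0)\le\mu R^2N$.

Let $\Gamma$ be the inverse of the matrix $B'$ of Section 6.2, taken with $\sigma=\gamma$. The optimum is $\mathbf x^\star=\mu\Gamma\boldsymbol\theta$. It is feasible because $\mu\Gamma$ is non-negative with row sums at most one.

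By (6), $\Gamma_{tt}\ge1/(4\mu\sqrt\kappa)$ for $t\ge p$. Define $\xi\le\kappa^{-1/2}$ by $2\cosh\xi-2=1/\kappa$. Solving the tridiagonal recurrence for $s\ge t$ gives
$$\frac{\Gamma_{ts}}{\Gamma_{tt}}=\frac{\cosh\big(\xi(N+\frac12-s)\big)}{\cosh\big(\xi(N+\frac12-t)\big)}\ge e^{-(s-t)/\sqrt\kappa}.$$

Suppose $p\le t\le N-W-2p$. The interval $[t+W,\,t+W+2p-2]$ contains a whole block. The sign of that block is independent of the action $x_t$ and the other signs, taken together. Its coefficient in $x_t^\star$ is at least $\frac R4e^{-2-W/\sqrt\kappa}$. Hence
$$\mathbb E\|x_t-x_t^\star\|^2\ge\frac{R^2}{16}e^{-4-2W/\sqrt\kappa}.$$
At least $N/2$ values of $t$ qualify. Since $\mathrm{Reg}\ge\frac\mu2\|\mathbf x-\mathbf x^\star\|^2$, some choice of signs has
$$\mathbb E\,\mathrm{Reg}\ge\frac{\mu R^2N}{64e^4}\,e^{-2W/\sqrt\kappa}.$$
These costs are $\mu$-smooth, so the bound applies to both parts of the theorem. ∎
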